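\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[a4paper, textwidth={14cm}]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[subsection]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\N}{\mathbb{N}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\env}{\varepsilon}
\newcommand{\ev}{\bullet}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\UFS}{\mathrm{UFS}}

\begin{document}

\title{The exact scope of the value-laden Bellman principle:\\ a convex approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When does a policy that is best within a constrained class remain best after it has interacted with its environment?
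McGregor, timorl and Virgo proved that this \emph{Bellman property} holds if the class is closed under trajectory splicing, and remarked that their condition is not necessary.

We find the exact condition.
Suppose the class has an optimal member for each finite-horizon problem, as every closed class and every class of deterministic policies does.
Then it has the Bellman property if and only if its closed convex hull is closed under splicing.
This yields an explicit list of all closed classes with the property.

The equivalence is the zero case of a sharp inequality.
If $\beta$ is the most an optimal policy can gain by replanning, and $\delta$ is the greatest distance from a splice to the hull, then $\beta\le\delta\le\beta(1+\ln(1/\beta))$.
There is no dependence on the horizon or the alphabets, and for $0<\beta<1$ every value in this range occurs.

As an application, a closed class of $n$-state machines can have the Bellman property only if it leaves no choices open after $2n-1$ steps.
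For completely arbitrary classes we give a necessary and sufficient first-order condition, which quantifies over environments, and we show that no Borel condition can replace it.
\end{abstract}

\noindent{\bf Keywords:} Bellman's principle, bounded rationality, transducers, intentional stance, rectangularity, time consistency

\section{Introduction}

McGregor, timorl and Virgo \cite{MTV2} model the observable behaviour of a system as a \emph{policy}, a stochastic process that receives sensor values and produces actions.
They model beliefs and goals together as a \emph{teleo-environment}, a process that receives actions and produces sensor values and a success signal.
Limited resources are represented by a class $T$ of available policies.
A system may be regarded as having the beliefs and goals $\env$ if no member of $T$ is more likely to succeed in $\env$.

Such an attribution ought to survive the passage of time.
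After any history, the remaining behaviour should be optimal for the updated environment, among the behaviours that $T$ still allows.
A class for which this always happens has the \emph{value-laden Bellman property}.
The main theorem of \cite{MTV2} (Theorem~5.0.2 there) gives a sufficient condition: $T$ should be closed under \emph{splicing}, the operation of following one member until a given history occurs and another member from then on.
The authors note that this is not necessary, so the theorem does not determine which constraints admit consistent attributions.
It also says nothing about classes that are only close to satisfying its hypothesis.

We address both points in Section~\ref{sec.filtering}.
Call $T$ \emph{solvable} if it has an optimal member for every finite-horizon environment.
Theorem~\ref{thm.exact} shows that a solvable class has the Bellman property precisely when its closed convex hull is closed under splicing.
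Equivalently, there is a convex \emph{menu} of action distributions at each history, such that all members of $T$ choose from the menus, and every policy that always chooses an extreme point of the menu is a limit of members of $T$.
Sufficiency holds without solvability.
Thus, up to mixtures and limits, a consistent constraint must restrict each history separately.

Theorem~\ref{thm.sharp} makes this quantitative.
It compares the largest gain $\beta$ that an optimal policy can obtain by replanning with the largest distance $\delta$ from a splice to the hull:
\[
  \beta\;\le\;\delta\;\le\;\beta\Bigl(1+\ln\frac1\beta\Bigr).
\]
Both bounds are attained, as is everything in between.

The necessity half lets us treat memory constraints in general.
Example~5.1.3 of \cite{MTV2} argues, partly informally, that the Bellman property fails for the unifilar machines with $n$ states, $n$ sensor values and $n+1$ actions.
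In Section~\ref{sec.memory} we show that it fails for \emph{every} solvable class of $n$-state machines, over any alphabets, that still offers a choice after $2n-1$ steps.

A class that is not solvable may have the Bellman property merely because its members are seldom optimal.
Section~\ref{sec.general} gives an exact criterion that covers these classes too.
That criterion is less explicit, since it still quantifies over environments.
We prove that some such complexity is unavoidable: among countable classes the Bellman property is not Borel.

\subsection{The convex approach}

In suitable coordinates the policies form a compact convex set, and success probability is linear.
Optimal values therefore determine the closed convex hull of a class.
The difficulty is that the Bellman property only concerns optimal policies, while the best splice may start from a policy that is far from optimal.

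We bridge this gap by deforming the environment.
We gradually lower the stakes of all decisions taken after the splicing point, keeping the best attainable continuation value fixed.
At zero stakes, every policy performs as well as its best splice did originally.
Along the way, the rate of change of the optimal value is governed by how much an \emph{optimal} policy could gain by replanning.
Integrating this rate gives both the converse theorem and the logarithm.

\section{Relation to previous work}

\subsection{The intentional stance}

Policies, teleo-environments, splicing and the Bellman property are taken from \cite{MTV2}, which is the closest earlier work.
Their interpretation is discussed in \cite{MTV1}.
We keep these definitions, including the convention that an evolved policy competes with the evolutions of the other members of its class.
Rosas, Hyland and Polani \cite{RHP} give sufficient conditions for Bellman recursion in terms of dynamics, returns and the aggregation of uncertainty.
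Here the form of the objective is fixed and the class of policies varies.

\subsection{Rectangularity and time consistency}

For sets of probability measures, closure under splicing is known as rectangularity or m-stability.
Its equivalence with dynamic consistency, or with a recursion for worst-case values, is due to Epstein and Schneider \cite{ES} and Delbaen \cite{Delbaen}; see also Shapiro \cite{Shapiro}.
Grand-Cl\'ement, Si and Wang \cite{GSW} prove a related necessity result for the fixed-point equations of robust Markov decision processes.
Yan\c{c} \cite{Yanc} measures non-rectangularity by a total variation distance to the rectangular hull, using a duality like our Lemma~\ref{lem.distance}.

The necessity results just cited start from an identity between \emph{values}, or from consistency of an entire preference order.
The step from such an identity to a description by menus is their idea, and Lemma~\ref{lem.backward} adapts it.
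Our hypothesis concerns only \emph{maximisers}.
The step from maximisers to values, with its exact modulus, is to our knowledge new, as are Theorems~\ref{thm.memory} and~\ref{thm.borel}.

\subsection{Sources of the techniques}

Our coordinates are the realisation plans of the sequence form in game theory \cite{vonStengel}.
The integration step is an envelope argument, in the manner of \cite{MS}.
The curve that attains the logarithmic bound is modelled on the equal-revenue, or unit-elastic, distribution of monopoly pricing \cite{Tamuz,CS}.
Section~\ref{sec.memory} uses the classical dimension argument for equivalence of probabilistic automata \cite{Paz}.

\section{Transducers}

Fix nonempty finite sets $S$ of sensor values and $A$ of actions, and write $P(A)$ for the set of probability distributions on $A$.
A \emph{policy} $\pi$ is a transducer from $S$ to $A$.
It consists of a distribution $\PP_\pi\in P(A)$ and a further policy $\pi\ev(s,a)$ for each $s\in S$ and each $a$ with $\PP_\pi(a)>0$.
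The set of all policies is denoted $\Pi$.

A \emph{history} is an element of $H=(S\times A)^*$.
Its length is $|h|$, the empty history is $\emptyset$, and each history counts as a prefix of itself.
Iterating the transition along $h$ gives the \emph{evolution} $\pi\ev h$.
We call $h$ \emph{valid} for $\pi$ when this is defined.

\subsection{Plans}

\begin{definition}[Plan]
The \emph{plan} $x_\pi\colon H\to[0,1]$ of a policy vanishes on invalid histories and satisfies
\[
  x_\pi(\emptyset)=1,\qquad x_\pi(h(s,a))=x_\pi(h)\,\PP_{\pi\ev h}(a)\quad\text{for valid }h.
\]
\end{definition}

A function $x\colon H\to[0,1]$ is a plan exactly when $x(\emptyset)=1$, the numbers $x(h(s,a))$ do not depend on $s$, and their sum over $a$ is $x(h)$.
The policy is recovered by taking ratios.
This is the unrolling of \cite[Lemma~3.2.4]{MTV2}.

We identify policies with their plans.
Then $\Pi$ is a compact convex subset of $\mathbb R^H$ in the product topology, and convex combinations are mixtures of transducers.
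The deterministic policies are those whose plans take values in $\{0,1\}$.

We use two standard facts \cite[Theorems~3.23 and~3.25]{Rudin}.
A closed convex subset of $\Pi$ is the closed convex hull of its extreme points (Krein--Milman).
Every extreme point of the closed convex hull of $T\subseteq\Pi$ lies in the closure $\overline T$ (Milman).

\subsection{Constrained transducers}

A \emph{class} is a nonempty set $T\subseteq\Pi$.
Its \emph{hull} $K(T)$ is its closed convex hull.
We write $T\ev h$ for the set of all $\pi\ev h$ with $\pi\in T$ and $h$ valid for $\pi$.

\begin{definition}[Cuts and splices]
A \emph{cut} is a finite set $F$ of histories, none of which is a prefix of another.
An \emph{$F$-splice} of $\pi\in T$ is obtained by replacing $\pi\ev h$ with a member of $T\ev h$, for each $h\in F$ valid for $\pi$.
A \emph{splice} is an $F$-splice for some cut $F$.
The class $T$ is \emph{closed under splicing} if it contains all splices of its members.
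\end{definition}

The replacements can be made one at a time, so it suffices to check cuts with one element.
Our notion of closure is therefore that of \cite[Definition~3.3.3]{MTV2}.

\subsection{Menus}

\begin{definition}[Menu system]
A \emph{menu system} $C$ assigns a nonempty compact convex set $C_h\subseteq P(A)$ to each history.
We write $L(C)$ for the set of policies $\pi$ with $\PP_{\pi\ev h}\in C_h$ at every valid $h$.
We write $X(C)$ for the set of those for which $\PP_{\pi\ev h}$ is an extreme point of $C_h$ at every valid $h$.
\end{definition}

\begin{lemma}
\label{lem.menus}
The class $L(C)$ is closed, convex and closed under splicing.
Its set of extreme points is $X(C)$.
\end{lemma}
\begin{proof}
A policy lies in $L(C)$ exactly when, for each $h$, the vector $(x_\pi(h(s,a)))_{a\in A}$ lies in the closed convex cone $\{\lambda p:\lambda\ge0,\ p\in C_h\}$.
So $L(C)$ is closed and convex.
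At each of its valid histories, a splice uses a distribution that some member of the class uses at that same history.
So $L(C)$ is closed under splicing.

Suppose $\pi\in X(C)$ is the midpoint of $\pi',\pi''\in L(C)$, and that the three plans agree at $h$.
If their common value is zero, they vanish at all extensions of $h$.
Otherwise $\PP_{\pi\ev h}$ is the midpoint of $\PP_{\pi'\ev h}$ and $\PP_{\pi''\ev h}$, so all three distributions coincide, and the plans agree at every $h(s,a)$.
By induction $\pi'=\pi''=\pi$.

Conversely, suppose $\pi\in L(C)$ and $\PP_{\pi\ev h}$ is the midpoint of distinct $p',p''\in C_h$ at some valid $h$.
Change the distribution used at $h$ to $p'$ or to $p''$, leaving all others alone.
No new history becomes valid, and we obtain two distinct members of $L(C)$.
Each coordinate of a plan is affine in the distribution used at $h$, so their midpoint is $\pi$.
\end{proof}

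Every class has a menu system $C^T$ of its own.
Let $C^T_h$ be the closed convex hull of $\{\PP_\rho:\rho\in T\ev h\}$ if $T\ev h$ is nonempty, and $P(A)$ otherwise.
By Lemma~\ref{lem.menus}, $K(T)\subseteq L(C^T)$.

If $T\ev h$ is nonempty and some point of $C^T_h$ gives an action positive probability, then so does some member of $T\ev h$.
By induction, a history that is valid for a member of $L(C^T)$ is valid for a member of $T$.

\section{Teleo-environments}

A \emph{teleo-environment}, or just \emph{environment}, is a transducer $\env$ from $A$ to $S\times\{\bot,\top\}$, where $\top$ signals success.
In each step the policy and the environment produce their outputs simultaneously.
The policy then receives the sensor value and the environment receives the action.

We will sometimes describe an environment as a random procedure with private memory.
Such a procedure gives causal conditional distributions on finite output sequences, so it defines a transducer by \cite[Lemma~3.2.4]{MTV2}.

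\subsection{Success}

For $h=(s_1,a_1)\cdots(s_n,a_n)$, let $y_\env(h)$ be the probability that $\env$ outputs $(s_1,\bot),\dots,(s_n,\bot)$ when given the actions $a_1,\dots,a_n$.
If $y_\env(h)>0$, we write $\env\ev h$ for the corresponding evolution.
It conditions on the absence of success, which is the meaning of `value-laden'.

\begin{definition}[Weights and success probability]
The \emph{weights} of $\env$ are $w_\env(h)=y_\env(h)\sum_s\PP_{\env\ev h}(s,\top)$.
The probability that $\pi$ succeeds at least once in $\env$, and the \emph{value} of a class $T$, are
\[
  J(\pi,\env)=\sum_{h\in H}x_\pi(h)\,w_\env(h),\qquad V(T,\env)=\sup_{\pi\in T}J(\pi,\env).
\]
A member of $T$ that attains the supremum is \emph{$T$-optimal}.
\end{definition}

Here and below, a product with a vanishing factor $x_\pi(h)$ or $y_\env(h)$ is zero, even if it mentions an undefined evolution.
The terms of $J$ with $|h|=n$ add up to the probability of a first success in step $n+1$, so $J$ is the success probability of \cite{MTV2}.

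Since $x_\pi(hg)=x_\pi(h)x_{\pi\ev h}(g)$ and $w_\env(hg)=y_\env(h)w_{\env\ev h}(g)$, every cut $F$ gives a decomposition
\begin{equation}
\label{eq.cut}
  J(\pi,\env)=\sum_{\substack{g\text{ with no}\\ \text{prefix in }F}}x_\pi(g)w_\env(g)+\sum_{h\in F}x_\pi(h)\,y_\env(h)\,J(\pi\ev h,\env\ev h).
\end{equation}
Replacing $\pi\ev h$ or $\env\ev h$ for $h\in F$ affects only the last factor in the second sum.

An environment has \emph{horizon $n$} if $w_\env(h)=0$ whenever $|h|>n$.
In that case $J(\cdot,\env)$ is continuous.
By suppressing late successes, we can write any $J(\cdot,\env)$ as an increasing limit of finite-horizon success probabilities.
So $J(\cdot,\env)$ is always affine and lower semicontinuous.

\begin{definition}[Solvable class]
A class $T$ is \emph{solvable} if every finite-horizon environment has a $T$-optimal policy.
\end{definition}

Closed classes are solvable by compactness.
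Any class of deterministic policies is solvable, since a finite-horizon success probability takes finitely many values on it.

\subsection{Distance}

We measure the distance between policies by how well an environment can tell them apart:
\[
  d(\pi,\pi')=\sup_\env|J(\pi,\env)-J(\pi',\env)|.
\]
This is a metric.
Indeed, consider the environment that emits the sensor values of $h$ and then signals success once, provided the actions were those of $h$.
It has $J(\pi,\env)=x_\pi(h)$.
Topological terms will continue to refer to the product topology.

\begin{lemma}[Environments detect the hull]
\label{lem.distance}
For every class $T$ and environment $\env$ we have $V(K(T),\env)=V(T,\env)$.
For every policy $\sigma$,
\[
  d(\sigma,K(T)):=\min_{\kappa\in K(T)}d(\sigma,\kappa)=\sup_\env\bigl(J(\sigma,\env)-V(T,\env)\bigr),
\]
and finite-horizon environments suffice in the supremum.
In particular, the supremum is zero exactly when $\sigma\in K(T)$.
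\end{lemma}
\begin{proof}
The set of policies with $J(\pi,\env)\le V(T,\env)$ is closed and convex, and it contains $T$.
This proves the first claim.

An environment $\env$ of horizon $n$ has a finite-horizon complement with success probability $1-J(\cdot,\env)$.
The complement simulates $\env$ for $n+1$ steps, passing on its sensor values but signalling $\bot$.
It then signals one success if and only if the simulation had none.
By truncation and complementation,
\[
  d(\sigma,\kappa)=\sup_{w\in W}\sum_h\bigl(x_\sigma(h)-x_\kappa(h)\bigr)w(h),
\]
where $W\subseteq\ell^1(H)$ is the set of weights of finite-horizon environments.
The set $W$ is convex, since a private coin toss can select between two environments.

Sion's minimax theorem \cite{Sion} lets us exchange a minimum over a compact convex set with a supremum over a convex set, for any function that is continuous and affine in each variable separately.
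Together with the first claim, it gives the formula with $\env$ restricted to finite horizons.
Other environments cannot increase the supremum, because $J(\sigma,\env)-V(T,\env)\le J(\sigma,\env)-J(\kappa,\env)\le d(\sigma,\kappa)$ for all $\kappa\in K(T)$.
\end{proof}

\section{Filtering}
\label{sec.filtering}

\begin{definition}[Value-laden Bellman property \cite{MTV2}]
A class $T$ has the \emph{Bellman property} if, whenever $\pi$ is $T$-optimal for $\env$ and $x_\pi(h)y_\env(h)>0$, the policy $\pi\ev h$ is $(T\ev h)$-optimal for $\env\ev h$.
\end{definition}

To measure failures of this property, define the \emph{gain from replanning} of $\pi\in T$ at a cut $F$ by
\[
  R(\pi,\env,F)=\sum_{h\in F}x_\pi(h)\,y_\env(h)\bigl(V(T\ev h,\env\ev h)-J(\pi\ev h,\env\ev h)\bigr).
\]
By \eqref{eq.cut},
\begin{equation}
\label{eq.gain}
  J(\pi,\env)+R(\pi,\env,F)=\sup\{J(\sigma,\env):\sigma\text{ is an $F$-splice of }\pi\}.
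\end{equation}
In particular $0\le R\le1$.

\begin{definition}[Defects]
The \emph{Bellman defect} and the \emph{splicing defect} of a class are
\begin{align*}
  \beta(T)&=\sup\{R(\pi,\env,F):\pi\text{ is $T$-optimal for }\env,\ F\text{ is a cut}\},\\
  \delta(T)&=\sup\{d(\sigma,K(T)):\sigma\text{ is a splice of a member of }T\}.
\end{align*}
\end{definition}

The Bellman property says that $\beta(T)=0$.
Lemma~\ref{lem.distance} and \eqref{eq.gain} give
\begin{equation}
\label{eq.delta}
  \delta(T)=\sup_{\pi\in T,\ \env,\ F}\bigl(J(\pi,\env)+R(\pi,\env,F)-V(T,\env)\bigr),
\end{equation}
where again finite-horizon environments suffice.

We can now state the two main results.
Put $\Phi(b)=b(1+\ln(1/b))$ for $0<b\le1$, and $\Phi(0)=0$.

\begin{theorem}[Sharp Bellman theorem]
\label{thm.sharp}
Every class satisfies $\beta(T)\le\delta(T)$, and every solvable class satisfies
\[
  \beta(T)\le\delta(T)\le\Phi(\beta(T)).
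\]
Conversely, let $|A|\ge2$, $0<\beta_0<1$ and $\beta_0\le\delta_0\le\Phi(\beta_0)$.
Then some closed class has $\beta(T)=\beta_0$ and $\delta(T)=\delta_0$.
\end{theorem}

\begin{theorem}[Exact Bellman theorem]
\label{thm.exact}
For any class $T$ the following are equivalent.
\begin{enumerate}
\item[(a)] The hull $K(T)$ is closed under splicing.
\item[(b)] $X(C)\subseteq\overline T\subseteq L(C)$ for some menu system $C$.
\item[(c)] $\delta(T)=0$.
\item[(d)] $R(\pi,\env,F)\le V(T,\env)-J(\pi,\env)$ for all $\pi\in T$, all $\env$ and all cuts $F$.
\item[(e)] For each finite-horizon $\env$ and each cut $F$, some sequence $\pi_k\in T$ has $J(\pi_k,\env)\to V(T,\env)$ and $R(\pi_k,\env,F)\to0$.
\item[(f)] The closure $\overline T$ has the Bellman property.
\end{enumerate}
These conditions imply that $T$ has the Bellman property.
If $T$ is solvable, they are equivalent to it.
\end{theorem}

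Condition (b) lists all closed classes with the Bellman property: choose any menu system, and then any closed set between $X(C)$ and $L(C)$.
Condition (e) shows that if each finite-horizon problem has \emph{one} optimal policy that stays optimal, then \emph{all} optimal policies stay optimal in all problems.
The theorem of \cite{MTV2} is the case of (c) in which the splices lie in $T$ itself.

\begin{corollary}
\label{cor.cases}
\leavevmode
\begin{enumerate}
\item[(i)] A closed convex class has the Bellman property if and only if it is closed under splicing.
\item[(ii)] A class of deterministic policies has the Bellman property if and only if its closure is closed under splicing.
\item[(iii)] A class whose closure contains all deterministic policies has the Bellman property.
\end{enumerate}
\end{corollary}

Part (iii) includes the one-flip transducers, for which \cite{MTV2} states the property without a formal proof.

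\subsection{Lowering the stakes}

Fix a class $T$, a finite-horizon environment $\env$ and a cut $F$.
For $h\in F$ with $y_\env(h)>0$, put $v_h=V(T\ev h,\env\ev h)$, or $v_h=0$ if $T\ev h$ is empty.
Let $\ell_h$ be an environment that succeeds in its first step with probability $v_h$ and never succeeds later.

\begin{definition}
For $t\in[0,1]$, the environment $\env^t$ is obtained from $\env$ by replacing each such $\env\ev h$ with the mixture $t(\env\ev h)+(1-t)\ell_h$.
\end{definition}

This environment has finite horizon, and every policy $\rho$ satisfies
\begin{equation}
\label{eq.continuation}
  J(\rho,\env^t\ev h)=tJ(\rho,\env\ev h)+(1-t)v_h.
\end{equation}
In particular $V(T\ev h,\env^t\ev h)=v_h$ whenever $T\ev h$ is nonempty.
Substituting into \eqref{eq.cut} and the definition of $R$, we find that for all $\pi\in T$,
\begin{equation}
\label{eq.stakes}
\begin{aligned}
  J(\pi,\env^t)&=J(\pi,\env)+(1-t)R(\pi,\env,F),\\
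  R(\pi,\env^t,F)&=t\,R(\pi,\env,F).
\end{aligned}
\end{equation}

\begin{proposition}[From maximisers to values]
\label{prop.envelope}
Let $T$ be a class and $b\in[0,1]$.
Suppose that for every finite-horizon $\env$ and every cut $F$ there are $\pi_k\in T$ with $J(\pi_k,\env)\to V(T,\env)$ and $\limsup_kR(\pi_k,\env,F)\le b$.
Then $\delta(T)\le\Phi(b)$.
\end{proposition}
\begin{proof}
Fix a finite-horizon $\env$ and a cut $F$, and put $\varphi(t)=V(T,\env^t)$.
By \eqref{eq.stakes},
\[
  \varphi(0)=\sup_{\pi\in T}\bigl(J(\pi,\env)+R(\pi,\env,F)\bigr),\qquad\varphi(1)=V(T,\env).
\]
By \eqref{eq.delta} it suffices to show that $\varphi(0)-\varphi(1)\le\Phi(b)$.

Let $m(t)=\min(1,b/t)$ for $t>0$, and $m(0)=1$.
Given $0\le t<u\le1$, apply the hypothesis to $\env^t$ and $F$ to obtain a sequence $\pi_k$.
The second line of \eqref{eq.stakes}, together with $R\le1$, gives $\limsup_kR(\pi_k,\env,F)\le m(t)$.
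The first line gives
\[
  \varphi(u)\ge J(\pi_k,\env^u)=J(\pi_k,\env^t)-(u-t)R(\pi_k,\env,F).
\]
Letting $k\to\infty$ yields $\varphi(t)-\varphi(u)\le(u-t)m(t)$.

Sum this inequality over the partition of $[0,1]$ into $N$ equal intervals.
Since $m$ is monotone and bounded, the Riemann sums converge as $N\to\infty$, and
\[
  \varphi(0)-\varphi(1)\le\int_0^1m(t)\,dt=\Phi(b).\qedhere
\]
\end{proof}

The environment $\env^0$ also lets us pass from splices to menus, one step at a time.

\begin{lemma}[From values to menus]
\label{lem.backward}
Let $T$ be a class and $L=L(C^T)$.
If $\env$ has horizon $n$, then $V(L,\env)\le V(T,\env)+n\,\delta(T)$.
\end{lemma}
\begin{proof}
We use induction on $n$.
For $n=0$ the success probability does not depend on the policy.
Let $\env$ have horizon $n+1$, and form $\env^0$ using the cut $F$ of all histories of length $n$.
Then $\env^0$ has horizon $n$.

Take $\pi\in L$ and $h\in F$ with $x_\pi(h)y_\env(h)>0$, so that $T\ev h$ is nonempty.
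The environment $\env\ev h$ has horizon $1$, so $J(\rho,\env\ev h)$ is an affine function of $\PP_\rho$ alone.
Since $\PP_{\pi\ev h}\in C^T_h$, it follows that $J(\pi\ev h,\env\ev h)\le v_h$.
By \eqref{eq.cut} and \eqref{eq.continuation}, $J(\pi,\env)\le J(\pi,\env^0)$.
Hence
\[
  V(L,\env)\le V(L,\env^0)\le V(T,\env^0)+n\,\delta(T)\le V(T,\env)+(n+1)\,\delta(T).
\]
The second inequality is the inductive hypothesis.
The third follows from \eqref{eq.stakes} and \eqref{eq.delta}.
\end{proof}

\begin{proof}[Proof of the inequalities in Theorem~\ref{thm.sharp}]
Restricting \eqref{eq.delta} to optimal policies gives $\beta(T)\le\delta(T)$.
If $T$ is solvable, apply Proposition~\ref{prop.envelope} with $b=\beta(T)$, taking each sequence to be constantly equal to an optimal policy.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.exact}]
(a)$\Rightarrow$(c).
A splice formed in $T$ is also a splice formed in $K(T)$, so it belongs to $K(T)$.

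(c)$\Rightarrow$(b).
By Lemma~\ref{lem.backward}, every $\sigma\in L(C^T)$ satisfies $J(\sigma,\env)\le V(T,\env)$ for all finite-horizon $\env$.
Lemma~\ref{lem.distance} puts $\sigma$ in $K(T)$, so $K(T)=L(C^T)$.
The extreme points of this set form $X(C^T)$ by Lemma~\ref{lem.menus}, and they lie in $\overline T$ by Milman's theorem.

(b)$\Rightarrow$(a).
Lemma~\ref{lem.menus} and the Krein--Milman theorem give $K(T)=L(C)$, which is closed under splicing.

Next, (c)$\Rightarrow$(d) follows from \eqref{eq.delta}.
For (d)$\Rightarrow$(e), take any sequence with $J(\pi_k,\env)\to V(T,\env)$.
The implication (e)$\Rightarrow$(c) is Proposition~\ref{prop.envelope} with $b=0$.
So (a)--(e) are equivalent.

Condition (d) gives $\beta(T)=0$.
Conversely, a solvable class with $\beta(T)=0$ satisfies (e).
Finally, $\overline T$ is solvable and has the same hull as $T$, so applying what we have proved to $\overline T$ gives (f)$\Leftrightarrow$(a).
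\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor.cases}]
In (i), $T$ is solvable and $K(T)=T$.
Part (iii) is condition (b) with $C_h=P(A)$.

For (ii), note that $T$ is solvable, and that determinism is preserved by limits and by splicing.
If $T$ has the Bellman property, a splice formed in $\overline T$ lies in $K(T)$ by (a).
Its plan takes values in $\{0,1\}$, so it is an extreme point of $K(T)$ and lies in $\overline T$.
Conversely, if $\overline T$ is closed under splicing, then $\delta(\overline T)=0$, which gives (f).
\end{proof}

\subsection{The bounds are attained}

Let $0,1\in A$ be distinct, fix $s_0\in S$, and put $h_0=(s_0,1)$.
We use three deterministic policies.
The policy $\pi^0$ always plays $0$.
The policy $\pi^1$ plays $1$ at the empty history and $0$ elsewhere.
The policy $\pi^2$ plays $1$ at the empty history and at $h_0$, and $0$ elsewhere.
For $u,v\ge0$ with $u+v\le1$, write
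\[
  \langle u,v\rangle=u\pi^0+v\pi^1+(1-u-v)\pi^2.
\]
After any valid history other than $\emptyset$ and $h_0$, each of these mixtures evolves into $\pi^0$.
Splicing at $h_0$ leaves $u$ fixed and replaces the ratio $v/(1-u)$ with that of the other policy.

\begin{proof}[Proof of the converse in Theorem~\ref{thm.sharp}]
Put $c=\exp(1-\delta_0/\beta_0)$.
Then $\beta_0\le c\le1$ and $\delta_0=\beta_0\ln(1/c)+\beta_0<1$.
Define
\[
  T=\bigl\{\langle\beta_0\ln(1/v),\,v\rangle:c\le v\le1\bigr\}\cup\bigl\{\langle\delta_0,0\rangle,\ \langle\delta_0,1-\delta_0\rangle\bigr\}.
\]
We call the first set \emph{the curve}.
Its points are policies because $v+\beta_0\ln(1/v)$ increases to $1$ on $[\beta_0,1]$.
The class $T$ is closed, and all its members have $u\le\delta_0$.

\emph{Upper bounds.}
Fix any environment and write $J_i=J(\pi^i,\env)$.
The cut $\{\emptyset\}$ has $J+R=V(T,\env)$, and a cut containing neither $\emptyset$ nor $h_0$ has $R=0$.
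These contribute nothing to either defect, so assume $h_0\in F$.
The set $T\ev h_0$ contains both $\pi^1\ev h_0$ and $\pi^2\ev h_0$, so at $\langle u,v\rangle\in T$ we have
\[
  J+R=uJ_0+(1-u)\max(J_1,J_2).
\]

If $J_1\ge J_2$, this is the success probability of $\langle u,1-u\rangle$.
That policy is a mixture of the members $\langle0,1\rangle$ and $\langle\delta_0,1-\delta_0\rangle$ of $T$.
So $J+R\le V(T,\env)$, and again there is no contribution.

Suppose that $\mu=J_2-J_1$ is positive, and put $\lambda=J_2-J_0\le1$.
At $\langle u,v\rangle$ we have
\[
  J=J_2-\lambda u-\mu v,\qquad R=\mu v.
\]
Comparison with $\langle\delta_0,0\rangle$ gives $J+R-V(T,\env)\le\lambda(\delta_0-u)\le\delta_0$.
Hence $\delta(T)\le\delta_0$.

Now let $\langle u,v\rangle$ be optimal.
It is not $\langle\delta_0,1-\delta_0\rangle$, which is beaten by $\langle\delta_0,0\rangle$.
If it is $\langle\delta_0,0\rangle$, then $R=0$.
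If it lies on the curve with $v>c$, then the derivative $\lambda\beta_0/v-\mu$ of $J$ along the curve is nonnegative there, so $\mu v\le\lambda\beta_0\le\beta_0$.
If it lies on the curve with $v=c$, then comparison with $\langle\delta_0,0\rangle$ gives $\lambda(\delta_0-\beta_0)+\mu c\le\lambda\delta_0$, so $\mu c\le\beta_0$.
Hence $\beta(T)\le\beta_0$.

\emph{Lower bounds.}
Consider an environment that always emits $s_0$ and can succeed only in its third step.
It does so with probability $1$ after the actions $1,1$, with probability $1-\beta_0/c$ after the actions $1,0$, and with probability $0$ otherwise.
Then $J_2=\lambda=1$ and $\mu=\beta_0/c$.

Along the curve, $J$ has derivative $\beta_0/v-\beta_0/c\le0$, so its maximum there is $1-\delta_0$, attained at $v=c$.
The other two members of $T$ do no better.
So the point with $v=c$ is optimal, and its gain at $\{h_0\}$ is $\mu c=\beta_0$.
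The policy $\langle0,1\rangle$ has $J+R=1=V(T,\env)+\delta_0$.
Thus $\beta(T)=\beta_0$ and $\delta(T)=\delta_0$.
\end{proof}

\subsection{Bounded memory leaves no late choices}
\label{sec.memory}

An \emph{$n$-state machine} has an initial distribution $\alpha$ on $\{1,\dots,n\}$, output probabilities $p(a\mid i)$, and transition probabilities $\theta(j\mid i,s,a)$.
Define matrices $M_{(s,a)}(i,j)=p(a\mid i)\,\theta(j\mid i,s,a)$, and let $M_h$ be their product along $h$.
The machine generates the policy with plan $x(h)=\alpha M_h\mathbf1$.

Let $\mathcal M_n$ be the class of all such policies.
Requiring $\alpha$ and $\theta$ to be deterministic gives the unifilar class $\UFS_n$ of \cite{MTV2}.
Both classes are continuous images of compact parameter sets, so both are closed.

\begin{theorem}[No late choices]
\label{thm.memory}
Let $T\subseteq\mathcal M_n$ be solvable and have the Bellman property.
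Then $T\ev h$ has at most one element whenever $|h|\ge2n-1$.
\end{theorem}
\begin{proof}
We first recall why two members of $\mathcal M_n$ are equal if their plans agree up to length $2n-1$ \cite{Paz}.
The difference of the plans has the form $\gamma N_h\mathbf1$, where $\gamma$ is a row vector and the $N_h$ are products of block diagonal $2n\times2n$ matrices.
Let $E_k$ be the span of the vectors $N_h\mathbf1$ with $|h|\le k$.
These spaces increase with $k$, and once $E_k=E_{k+1}$ they stay constant.
Since $\dim E_0=1$, the space $E_{2n-1}$ contains them all.
If $\gamma$ annihilates it, the plans are equal.

Now suppose that $|h|\ge2n-1$, that $T\ev h$ is nonempty, and that $C^T_h$ has more than one point.
At each proper prefix $g$ of $h$, some point of $C^T_g$ gives positive probability to the next action of $h$.
Choose an extreme point that does so.
At all remaining histories other than $h$, choose arbitrary extreme points of the menus.

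Completing these choices with two different extreme points of $C^T_h$ gives two distinct members of $X(C^T)$ whose plans agree up to length $|h|$.
By the proof of Theorem~\ref{thm.exact}, $X(C^T)\subseteq\overline T\subseteq\mathcal M_n$.
This contradicts the first paragraph.

Thus, at each history of length at least $2n-1$, all members of $T$ for which it is valid use the same distribution.
Applying this to $h$ and its extensions proves the theorem.
\end{proof}

\begin{corollary}
If $|A|\ge2$, then for every $S$ and every $n\ge1$, neither $\UFS_n$ nor $\mathcal M_n$ has the Bellman property.
\end{corollary}
\begin{proof}
Every evolution of either class contains all i.i.d.\ policies of full support.
\end{proof}

The threshold $2n-1$ cannot be lowered, as a standard example of Fine--Wilf type shows.
For $|S|=1$ and $n\ge2$, the action sequences $(0^{n-1}1)^\infty$ and $0(0^{n-2}1)^\infty$ are generated by $n$-state machines.
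They form a class closed under splicing, and their longest common prefix has length $2n-2$.

\section{Classes that are not solvable}
\label{sec.general}

Solvability cannot be dropped from the last sentence of Theorem~\ref{thm.exact}.

\begin{example}[An open disc]
Let $T$ consist of the policies $\langle u,v\rangle$ with $(u,v)$ in a small open disc around $(1/3,1/3)$.
A member can be optimal only if $J_0=J_1=J_2$, and then no splice improves on it.
So $T$ has the Bellman property.
Its hull is the closed disc, which has just one point with the least value of $u$.
Splicing that point at $h_0$ can change $v$ while keeping $u$, so the hull is not closed under splicing.
\end{example}

\subsection{First-order splicing}

For a general class, a splice need not lie in the hull.
It is enough that the direction towards it can be matched by directions within the hull.
Write $z^+=\max(z,0)$.

\begin{theorem}[Criterion for arbitrary classes]
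\label{thm.tangent}
A class $T$ has the Bellman property if and only if, for every $\pi\in T$, every splice $\sigma$ of $\pi$ and every environment $\env$,
\begin{equation}
\label{eq.tangent}
  \inf_{\lambda\ge0,\ \kappa\in\conv T}\ \sum_hw_\env(h)\Bigl(x_\sigma(h)-x_\pi(h)-\lambda\bigl(x_\kappa(h)-x_\pi(h)\bigr)\Bigr)^+=0.
\end{equation}
\end{theorem}
\begin{proof}
The sum in \eqref{eq.tangent} is at least $J(\sigma,\env)-J(\pi,\env)-\lambda(J(\kappa,\env)-J(\pi,\env))$.
If $\pi$ is optimal, this is at least $J(\sigma,\env)-J(\pi,\env)$.
So \eqref{eq.tangent} implies that no splice improves on an optimal policy, which by \eqref{eq.gain} is the Bellman property.

Conversely, suppose the infimum is positive for some $\pi$, $\sigma$ and $\env$.
Work in the space $L^1(H,w_\env)$, which contains every plan.
The infimum is the distance from $x_\sigma-x_\pi$ to the convex cone
\[
  Z=\{\lambda(x_\kappa-x_\pi)-z:\lambda\ge0,\ \kappa\in\conv T,\ z\ge0\}.
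\]
By the Hahn--Banach theorem there is $f\colon H\to[-1,1]$ such that the functional $z\mapsto\sum_hf(h)w_\env(h)z(h)$ is nonpositive on $Z$ and positive at $x_\sigma-x_\pi$.
Since $Z$ contains all nonpositive functions in the space, we may take $f\ge0$.

Let $\env'$ simulate $\env$ and pass on its sensor values.
If the first simulated success comes directly after the history $h$, then $\env'$ reports it with probability $f(h)$.
It reports no other successes.
Its weights are $fw_\env$, so $J(\tau,\env')\le J(\pi,\env')<J(\sigma,\env')$ for all $\tau\in T$.
Thus a splice improves on an optimal policy.
\end{proof}

\subsection{No Borel criterion}

For a class listed as a sequence, $\delta(T)=0$ is a Borel condition.
It says that each of countably many splices can be approximated by rational mixtures of members.
One might hope to rewrite \eqref{eq.tangent} in a similar way, with quantifiers only over members, histories and rational numbers.
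This is impossible.

\begin{theorem}
\label{thm.borel}
Let $|S|=1$ and $A=\{0,1\}$.
The set of sequences in $\Pi^\N$ whose range has the Bellman property is not Borel.
\end{theorem}
\begin{proof}
A \emph{tree} is a prefix-closed set $\Theta$ of finite sequences of natural numbers.
In the product topology, the set of trees with no infinite branch is not Borel \cite[Section~27.A]{Kechris}.
We construct a sequence of policies, depending continuously on $\Theta$, whose range $T_\Theta$ has the Bellman property exactly when $\Theta$ has no infinite branch.

Here histories are binary words, and policies are Borel probability measures on $\{0,1\}^\N$.
Let $e_\omega$ be the point mass at $\omega$.
For each environment, the function $f_\env(\omega)=J(e_\omega,\env)$ is lower semicontinuous, and $J(\pi,\env)=\int f_\env\,d\pi$.

\emph{The class.}
Assign distinct natural numbers $j(t)$ to the finite sequences $t$ of natural numbers, and put
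\[
  q_{t,k}=0^{j(t)}10^k10^\infty\quad(k\in\N),\qquad q_{t,\infty}=0^{j(t)}10^\infty.
\]
Let $Q$ be the set of these points, let $o=q_{\emptyset,\infty}$, and let $\Omega=0Q\cup1Q$.
For a function $f$ on $\Omega$, write $r(q)=f(0q)-f(0o)$.
Consider the following equations, in which $tk$ is $t$ with $k$ appended:
\begin{align}
  f(1q)-f(1o)&=-r(q)&&\text{for all }q\in Q,\label{eq.mirror}\\
  r(q_{t,\infty})&=0&&\text{for all }t,\label{eq.limit}\\
  r(q_{t,k})&=r(q_{t,k+1})+r(q_{tk,0})&&\text{for all $t$ and }k\in\N,\label{eq.flow}\\
  \mathbf1[t\notin\Theta]\;r(q_{t,0})&=0&&\text{for all }t.\label{eq.tree}
\end{align}
Enumerate them as $\int f\,dz_i=0$, where each $z_i$ is a finitely supported signed measure on $\Omega$ of total mass zero.
Each $z_i$ depends on whether at most one sequence belongs to $\Theta$.

Fix a probability measure $\nu$ concentrated on $\Omega$ that gives every point of $\Omega$ positive mass.
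Fix numbers $\eta_i>0$, independent of $\Theta$, with $\nu\pm\eta_iz_i\ge0$.
Define
\[
  T_\Theta=\{\nu+\lambda\eta_iz_i:i\in\N,\ \lambda\in\mathbb Q\cap(-1,1)\}.
\]
A fixed enumeration of the pairs $(i,\lambda)$ lists this class continuously in $\Theta$.

If $\nu+\lambda\eta_iz_i$ is optimal for $\env$, then $\int f_\env\,dz_i=0$, because $\lambda$ can be moved in either direction.
So $\nu$ is optimal too, and the same argument at $\lambda=0$ applies to every index.
Hence an optimal policy exists only if $f_\env$ solves all the equations.
Conversely, if $f_\env$ solves them, then every member of $T_\Theta$ is optimal.

\emph{Trees with no infinite branch.}
Suppose $f=f_\env$ solves the equations.
Lower semicontinuity at $0q_{t,\infty}$, with \eqref{eq.limit}, gives $\liminf_kr(q_{t,k})\ge0$.
Lower semicontinuity at $1q_{t,\infty}$, with \eqref{eq.mirror} and \eqref{eq.limit}, gives $\limsup_kr(q_{t,k})\le0$.
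So \eqref{eq.flow} telescopes to
\[
  r(q_{t,k})=\sum_{l\ge k}r(q_{tl,0}).
\]
If the left side is nonzero, then $r(q_{tl,0})\ne0$ for some $l$, and $tl\in\Theta$ by \eqref{eq.tree}.
Repeating this step would produce an infinite branch.

Therefore $r=0$, and $f$ is constant on each of $0Q$ and $1Q$.
A splice at a nonempty history is still concentrated on $\Omega$ and has unchanged masses on $0Q$ and $1Q$.
Its success probability is thus unchanged, and $T_\Theta$ has the Bellman property.

\emph{Trees with an infinite branch.}
Let $(b_0,b_1,\dots)$ be a branch.
Define $r(q_{t,k})=1$ if $t=(b_0,\dots,b_{n-1})$ and $k\le b_n$ for some $n\ge0$, and define $r=0$ elsewhere on $Q$.
This function satisfies \eqref{eq.limit}--\eqref{eq.tree}.
It is locally constant on $Q$, since the points $q_{t,k}$ with $k$ finite are isolated in $Q$, and for each $t$ we have $r(q_{t,k})=0$ for large $k$.
So there are open sets $U,U'\subseteq\{0,1\}^\N$ that meet $Q$ in $\{r=1\}$ and $\{r=0\}$ respectively.

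Let $\env$ signal success as soon as all infinite extensions of the current history lie in the open set $0U\cup1U'$.
Then $f_\env$ is the indicator function of that set, so $f_\env(0q)=r(q)$ and $f_\env(1q)=1-r(q)$.
All the equations hold, and $\nu$ is optimal.

Choose $q$ with $r(q)=1$.
By \eqref{eq.mirror}, the class contains $\tau=\nu+\eta(e_{0q}-e_{0o}+e_{1q}-e_{1o})$ for some $\eta>0$.
The policies $\tau$ and $\nu$ have the same distribution of first actions.
Splicing $\tau\ev0$ into $\nu$ at the history $0$ therefore gives $\nu+\eta(e_{0q}-e_{0o})$, whose success probability exceeds that of $\nu$ by $\eta$.
So $T_\Theta$ does not have the Bellman property.
\end{proof}

\end{document}
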